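\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Ranked exceedances in the proportional tail model: the exponents $3/2$ and $5/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the proportional tail model, the covariates of the $k$ largest responses are close in total variation to an i.i.d.\ sample as soon as $\sqrt k\,A(n/k)\to0$, where $A$ is the second order function. We ask whether this remains true when they are listed in the order of their responses. It does not. The sharp condition is $k^{3/2}A(n/k)\to0$, and under it we build a coupling with the limit model that preserves the ranks. Covariates with two values are the only nontrivial exception: their sharp condition is $k^{5/4}A(n/k)\to0$. In both critical regimes we compute the exact worst-case limit of the total variation distance. In the first one, the extremal model is a version of the riffle shuffle.
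\end{abstract}

\section{Introduction and main results}
\subsection{Framework}

Extreme value statistics treats the $k$ largest observations in a sample of size $n$ as if they came from a limit model. How large $k$ may be depends on a second order function $A$, which measures the distance to that model at a given height. The standard requirement is $\sqrt k\,A(n/k)\to0$.

When a response $Y$ comes with a covariate $X$, a convenient framework is the proportional tail model of Bobbia, Dombry and Varron \cite{BDV}, a random design version of the heteroscedastic extremes of Einmahl, de Haan and Zhou \cite{EdHZ}. In its limit model, the covariate of an exceedance is independent of the size of that exceedance. Suppose that we list the largest floods of a record, from the biggest down, and write next to each the season in which it occurred. The list of seasons should then look i.i.d., and this is what a runs test or any serial diagnostic would check. For which $k$ is it true?

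The available results concern the covariates without their ranks. Given the $(k+1)$-th largest response, the $k$ selected covariates, listed \emph{in sampling order}, are i.i.d.\ \cite{KR}. Their squared Hellinger errors add up, which leads to the square root condition; see Falk et al.\ \cite[Theorem 3.5.2]{FHR} and the recent extension by Bugni, Canay and Kim \cite[Theorem 1]{BCK}, both written for nearest neighbours. The Wasserstein couplings of \cite{BDV2} and the Bayesian analysis of the covariates in \cite{DPR} likewise deal with empirical measures. The coupling in \cite[Proposition 2.2]{BDV} does control covariates and responses together. However, it moves each response by a relative amount $O(A(n/k))$, while the smallest relative gap between $k$ exceedances is of order $k^{-2}$. It therefore guarantees the ranks only when $k^2A(n/k)\to0$.

We show that neither $1/2$ nor $2$ is the right exponent. Section~\ref{sec:model} states a rank preserving coupling, and Section~\ref{sec:critical} describes the two critical regimes. Section~\ref{sec:lik} studies the likelihood of a ranked sample, and the theorems are proved in Section~\ref{sec:proofs}. The appendix contains a standard lemma on products of likelihood ratios.

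\subsection{Ranked exceedances in the proportional tail model}\label{sec:model}

Let $(X,Y)$ take values in $\mathbb R^d\times\mathbb R$. Write $\bar F(y)=\mathbb P(Y>y)$ and $\bar F_x(y)=\mathbb P(Y>y\mid X=x)$, and assume that $\bar F$ is continuous and positive. The skedasis function $\sigma>0$ is a probability density with respect to the law $\mathbf P_X$ of $X$, and we set $Q=\sigma\mathbf P_X$. The second order proportional tail condition of \cite{BDV} is
\begin{equation}\label{sup}
\sup_{x}\left|\frac{\bar F_x(y)}{\sigma(x)\bar F(y)}-1\right|=O\left(A\Big(\frac1{\bar F(y)}\Big)\right),\qquad y\to\infty,
\end{equation}
where $A$ is positive and tends to $0$. As is customary, we take $A$ regularly varying, with index $\rho\le0$. For the first theorem only, we also use the marginal condition of \cite{BDV}: for some $\gamma>0$,
\begin{equation}\label{marg}
\sup_{z\ge1}\left|\frac{\bar F(zy)}{z^{-1/\gamma}\bar F(y)}-1\right|=O\left(A\Big(\frac1{\bar F(y)}\Big)\right).
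\end{equation}

Given $n$ independent copies of $(X,Y)$, let $Y_{(1)}>Y_{(2)}>\cdots$ be the ranked responses and $X_{[1]},X_{[2]},\dots$ their covariates. Throughout, $k=k_n$ is an intermediate sequence: $k\to\infty$ and $k/n\to0$.

\begin{theorem}\label{thm:coupling}
Assume \eqref{sup}, \eqref{marg} and $k^{3/2}A(n/k)\to0$. Let $\bar F(y_n)=k/n$ and let $N_n$ be the number of responses above $y_n$. One can build, jointly with the sample, couples $(X_i^*,Y_i^*/y_n)_{i\le N_n}$ that are i.i.d.\ with law $Q\otimes\mathrm{Pareto}(1/\gamma)$ given $N_n$, and such that, once they are ranked,
\[
\mathbb P\big(X_{[i]}=X^*_{[i]}\text{ for all }i\le N_n\big)\to1,\qquad
\max_{i\le N_n}\ i\left|\frac{Y_{(i)}}{Y^*_{(i)}}-1\right|\overset{\mathbb P}{\longrightarrow}0 .
\]
\end{theorem}

\subsection{The critical regimes}\label{sec:critical}

We now study the distance
\[
\Delta_n=\big\|\mathcal L(X_{[1]},\dots,X_{[k]})-Q^{\otimes k}\big\|_{TV}.
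\]
It is the largest possible error in the level of a test that uses the ranked covariates and is calibrated in the limit model. To obtain exact constants we must fix the scale of $A$, and we require
\begin{equation}\label{l2}
\left(\int\Big(\frac{\bar F_x(y)}{\sigma(x)\bar F(y)}-1\Big)^2Q(\dd x)\right)^{1/2}\le(1+o(1))\,A\Big(\frac1{\bar F(y)}\Big).
\end{equation}
Under \eqref{sup}, this can always be achieved by multiplying $A$ by a constant.

Let $\Phi$ be the standard normal distribution function and $\Psi(\tau)=2\Phi(\tau/2)-1$, with $\Psi(\infty)=1$. Let $\kappa\in[0,1]$ be such that $\kappa^2$ is the probability that three independent draws from $Q$ are distinct. Thus $\kappa=1$ if $Q$ has no atom, and $\kappa=0$ if and only if $Q$ is carried by at most two points.

\begin{theorem}\label{thm:general}
\begin{enumerate}
\item Assume \eqref{sup} and \eqref{l2}. If $k^{3/2}A(n/k)\to c\in[0,\infty]$, then
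\[
\limsup_{n\to\infty}\Delta_n\le\Psi\Big(\frac{c}{\sqrt{3-2\rho}}\Big).
\]
\item Let $F$, $A$ and $Q$ be given, with $\kappa>0$. There is a law of $(X,Y)$ satisfying \eqref{sup} and \eqref{l2} such that, whenever $k^{3/2}A(n/k)\to c\in[0,\infty]$,
\[
\Delta_n\to\Psi\Big(\frac{\kappa c}{\sqrt{3-2\rho}}\Big).
\]
\end{enumerate}
\end{theorem}

In particular, the condition of Theorem~\ref{thm:coupling} cannot be weakened when the covariate takes at least three values. For two values the exponent changes.

\begin{theorem}\label{thm:binary}
Let $Q$ be a nondegenerate law on two points.
\begin{enumerate}
\item Assume \eqref{sup} and \eqref{l2}. If $k^{5/4}A(n/k)\to c\in[0,\infty]$, then
\[
\limsup_{n\to\infty}\Delta_n\le\Psi\left(c^2\sqrt{\frac2{5-4\rho}}\right).
\]
\item Let $F$ and $A$ be given. There is a law of $(X,Y)$ satisfying \eqref{sup} and \eqref{l2} for which $\Delta_n$ converges to this bound, whenever $k^{5/4}A(n/k)\to c\in[0,\infty]$.
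\end{enumerate}
\end{theorem}

The worst-case limit is thus known exactly for nonatomic and for two-point $Q$. For the remaining laws we obtain the exact exponent, but the constant only up to the factor $\kappa$.

\begin{remark}
When $\rho=-1$ and $A$ is a power, one may take $k=o(n^{2/3})$ in sampling order. In rank order the range is $k=o(n^{4/9})$ for a binary covariate and $k=o(n^{2/5})$ otherwise.

The extremal model of Theorem~\ref{thm:general} can be very simple. For $\bar F(y)=1/y$ and $A(s)=1/(\sqrt{12}\,s)$, one may take for $X$ the fractional part of $Y$, and then $\Delta_n\to\Psi(\lambda/\sqrt{60})$ if $k^{5/2}/n\to\lambda$. In this example the covariates cycle through their values as $Y$ grows, and consecutive ranks reveal the direction of the cycle. A cycle through two values has no direction, which is the reason for the dichotomy.
\end{remark}

\begin{remark}
Both exponents have appeared for specific models. The $a$-shuffle of $N$ cards is at distance $\Psi(N^{3/2}/(\sqrt{12}\,a))+o(1)$ from uniformity (Bayer and Diaconis \cite{BD}), and our first extremal model is an inverse shuffle with a varying period. The exponent $5/4$ governs the shelf shuffle (Chen and Ottolini \cite{CO}). It also corresponds to the lower bound of Diakonikolas, Kane and Nikishkin \cite{DKN} for order-based two-sample tests, obtained from an explicit family by bounding the information bucket by bucket. We use such a division into cells as well.

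The main point here is that the upper bounds hold, with optimal constants, for \emph{every} law satisfying \eqref{sup} and \eqref{l2}. No density, smoothness or periodicity is assumed. Comparisons of this general kind are known for subwords of a fixed length over a finite alphabet \cite{HKP}; here the length grows and the alphabet is arbitrary.
\end{remark}

\section{A likelihood approach}\label{sec:lik}

In this section, $(X,T)$ is any couple such that $T$ is uniform on $(0,1]$ and the joint law is $Q(\dd x)G(x,\dd t)$, for some finite nonnegative measures $G(x,\cdot)$. We assume that
\begin{equation}\label{setting}
G(x,\dd t)=\dd t+\dd g_t(x),\qquad \int g_t\,\dd Q=0,\qquad \|g_t\|_2\le\delta\quad(0\le t\le1),
\end{equation}
where $t\mapsto g_t(x)$ is right-continuous and $g_0$ need not vanish. Norms are taken with respect to $Q$ or its powers. Since $T$ has no atom, $g_{t-}=g_t$ almost everywhere for each fixed $t$.

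Take $N$ independent copies of $(X,T)$ and list their covariates by increasing $T$. The resulting \emph{word} has the following density with respect to $Q^{\otimes N}$:
\begin{equation}\label{L}
L_N(x_1,\dots,x_N)=N!\int_{t_1<\dots<t_N}\prod_{i=1}^NG(x_i,\dd t_i).
\end{equation}
Up to the factor $N!$, this is a term in the signature of a monotone path \cite{CDNX}. The recursion in the next proof is the one behind the Goursat equation for signature kernels \cite{SCFLY}; we combine it with the positivity of $G$.

\begin{proposition}\label{prop:chi}
Under \eqref{setting}, $\|L_N\|_2^2\le(1+4N^2\delta^2)^N$. In particular, the Kullback--Leibler divergence of the word from $Q^{\otimes N}$ is at most $4N^3\delta^2$.
\end{proposition}

\begin{proof}
Let $K=\int G(x,\cdot)\otimes G(x,\cdot)\,Q(\dd x)$, a nonnegative measure on $(0,1]^2$. By \eqref{setting} and the Cauchy--Schwarz inequality,
\[
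K\big((s',s]\times(t',t]\big)\le(s-s')(t-t')+4\delta^2 .
\]
Let $u_j(s,t)$ be the $K^{\otimes j}$-measure of $\{s_1<\dots<s_j\le s,\ t_1<\dots<t_j\le t\}$, and $u_0=1$. By Fubini's theorem, $\|L_N\|_2^2=N!^2u_N(1,1)$. Each $u_j$ is the distribution function of a nonnegative measure $\nu_j$ on $[0,1]^2$, with $\nu_0$ the unit mass at the origin. Hence
\[
u_{j+1}(s,t)=\int_{[0,s]\times[0,t]}K\big((s',s]\times(t',t]\big)\,\nu_j(\dd s',\dd t')\le(\mathcal I+4\delta^2)u_j(s,t),
\]
where $\mathcal Iu(s,t)=\int_0^s\int_0^tu$. The operator $\mathcal I$ is monotone and $\mathcal I^l1(1,1)=1/l!^2$, so
\[
\|L_N\|_2^2\le\sum_{j=0}^N\binom Nj(4\delta^2)^j\frac{N!^2}{(N-j)!^2}\le(1+4N^2\delta^2)^N .
\]
By Jensen's inequality, the divergence is at most $\log\|L_N\|_2^2$.
\end{proof}

Exact constants require the leading term of $L_N-1$. Expanding the product in \eqref{L} gives $L_N=\sum_{B\subset\{1,\dots,N\}}L_B$, where $L_B$ has the factor $\dd g_{t_i}(x_i)$ for $i\in B$ and the factor $\dd t_i$ otherwise. The function $L_B$ depends only on $(x_i)_{i\in B}$ and is centered in each of these variables. This is the Hoeffding decomposition: its terms are orthogonal and $L_\emptyset=1$.

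We use two standard facts. The Beta density $\beta_{p,q}$ satisfies, by unimodality and Stirling's formula,
\begin{equation}\label{beta}
\int_0^1|\beta_{p,q}'|=2\max\beta_{p,q}\le C\,\frac{p+q}{\sqrt{p\wedge q}}\qquad(p,q\ge2).
\end{equation}
Martingale differences $d_i$ satisfy Burkholder's inequality $\|\sum d_i\|_4^2\le C\sum\|d_i\|_4^2$.

\begin{proposition}\label{prop:general}
Assume \eqref{setting}, $\sup_t|g_t|\le M\delta$ almost everywhere, $N\ge4$ and $N^3\delta^2\le1$. For $2\le i\le N-2$, set
\[
\Theta_i(x,x')=N\int\beta_{i,N-i}(t)\,g_{t-}(x)\,\dd g_t(x').
\]
Then $L_N=1+S+R$, where $S=\sum_{i=2}^{N-2}\Theta_i(x_i,x_{i+1})$ and $R$ are centered, and
\begin{gather*}
\|S\|_2^2\le N^3\delta^2(1+CN\delta),\qquad \|S\|_4^4\le CN^6\delta^4,\\
\|R\|_2^2\le C(N^2\delta^2\log N+N^6\delta^4).
\end{gather*}
The constant $C$ depends only on $M$.
\end{proposition}

\begin{proof}
\underline{Step 1: boundary terms and nonadjacent indices.} The sum $\sum_{B\ni i}L_B$ is given by \eqref{L} with $G(x_i,\dd t_i)$ replaced by $\dd g_{t_i}(x_i)$. Integrating over $t_i$ first produces an increment of $g(x_i)$, of norm at most $2\delta$. This increment is then integrated against the nonnegative measure that defines $L_{N-1}$ in the other variables. The same can be done simultaneously for two indices $i$ and $j\ge i+2$. By Minkowski's inequality,
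\[
\Big\|\sum_{B\ni i}L_B\Big\|_2\le2N\delta\|L_{N-1}\|_2,\qquad
\Big\|\sum_{B\ni i,j}L_B\Big\|_2\le4N^2\delta^2\|L_{N-2}\|_2 .
\]
Proposition~\ref{prop:chi} bounds both norms on the right by $\exp(2)$. By orthogonality, the sets containing $1$ or $N$ contribute at most $CN^2\delta^2$ to the squared norm. The sets containing two nonadjacent indices contribute at most $CN^6\delta^4$. Only interior singletons and interior adjacent pairs remain.

\underline{Step 2: singletons.} For $2\le i\le N-1$ we have $L_{\{i\}}=-\int\beta'_{i,N+1-i}(t)g_t\,\dd t$. By \eqref{beta}, $\sum_i\|L_{\{i\}}\|_2^2\le CN^2\delta^2\log N$.

\underline{Step 3: adjacent pairs.} Let $2\le i\le N-2$ and
\[
f(s,t)=\frac{N!\,s^{i-1}(1-t)^{N-i-1}}{(i-1)!\,(N-i-1)!},
\]
so that $L_{\{i,i+1\}}(x,x')=\iint_{s<t}f(s,t)\,\dd g_s(x)\,\dd g_t(x')$. We have $f(t,t)=N\beta_{i,N-i}(t)$ and $f(0,t)=f(s,1)=0$. Two integrations by parts give
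\begin{align*}
L_{\{i,i+1\}}(x,x')-\Theta_i(x,x')={}&\int_0^1\partial_1f(s,s)\,g_s(x)g_s(x')\,\dd s\\
&+\iint_{s<t}\partial_1\partial_2f(s,t)\,g_s(x)g_t(x')\,\dd s\,\dd t .
\end{align*}
Both $\partial_1f(s,s)$ and $-\partial_1\partial_2f(s,t)$ are $N(N-1)$ times a probability density, so the difference has norm at most $2N^2\delta^2$. These differences are centered in each variable, hence orthogonal, and contribute at most $4N^5\delta^4$. This proves the bound on $R$.

\underline{Step 4: the main term.} The kernel $\Theta_i$ is obtained by centering, in the variable $x'$, the kernel
\begin{equation}\label{tilde}
\tilde\Theta_i(x,x')=N\int\beta_{i,N-i}(t)\,g_{t-}(x)\,G(x',\dd t).
\end{equation}
An integration by parts and \eqref{beta} show that, uniformly in $x'$,
\begin{equation}\label{mass}
\int\beta_{i,N-i}(t)\,G(x',\dd t)=1+O(N\delta).
\end{equation}
Minkowski's inequality then gives $\|\Theta_i\|_2\le\|\tilde\Theta_i\|_2\le N\delta(1+CN\delta)$, and similarly $\|\Theta_i\|_\infty\le CN\delta$. The terms of $S$ are martingale differences, and both bounds on $S$ follow.
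\end{proof}

Suppose now that $Q$ has exactly two atoms, and let $e$ be a function with mean $0$ and variance $1$ under $Q$. Then $g_t(x)=r(t)e(x)$ with $|r|\le\delta$. The function $r$ is Lipschitz, because $Q(\{x\})G(x,\cdot)$ is dominated by Lebesgue measure. With $T_1<\dots<T_N$ the uniform order statistics, we have
\[
L_B=c_B\prod_{i\in B}e(x_i),\qquad c_B=\E\prod_{i\in B}r'(T_i).
\]
Write $c_{i,j}=c_{\{i,j\}}$ and $\|r\|_\square=\sup_{s<t}|\int_s^tr|$.

\begin{proposition}\label{prop:binary}
Let $Q$ have two atoms. Assume \eqref{setting}, $N\ge5$, and that $N^5\delta^4$ is smaller than a suitable absolute constant. Then $L_N=1+S+R$, where $S=\sum_{i<j}c_{i,j}e(x_i)e(x_j)$ and $R$ are centered, and
\begin{gather*}
\|S\|_2^2\le(2+o(1))N^5\delta^4,\qquad\|S\|_4\le C\|S\|_2,\\
\|R\|_2^2\le C\big(N^2\delta^2\log N+(N^5\delta^4)^{3/2}\big).
\end{gather*}
Here $C$ depends only on $Q$, and $o(1)$ tends to $0$ as $N\to\infty$, uniformly in $r$ and $\delta$. Moreover,
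\begin{equation}\label{lags}
\sum_{i=2}^{N-3}(c_{i,i+1}-c_{i,i+2})=2N^3\int_0^1r^2+O\big(N^2\delta^2+N^4\delta\|r\|_\square\big).
\end{equation}
\end{proposition}

\begin{proof}
Put $\eps=N\delta$, $T_0=0$ and $T_{N+1}=1$. The constants in Steps 1 and 2 are absolute.

\underline{Step 1: a bound on each coefficient.} Let $B=\{i_1<\dots<i_b\}$, $i_0=0$ and $i_{b+1}=N+1$. Define the gaps $\ell_j=i_{j+1}-i_j$ and $\lambda_j=\ell_{j-1}\wedge\ell_j$. We claim that
\begin{equation}\label{cB}
c_B^2\le(C\eps^2)^b\prod_{j=1}^b\frac1{\lambda_j}\le(C\eps^2)^b\prod_{j=1}^b\Big(\frac1{\ell_{j-1}}+\frac1{\ell_j}\Big).
\end{equation}

To an index $i_j$ with $\lambda_j\ge4$, attach the window $[i_j-h,i_j+h]$ with $h=\lfloor\lambda_j/2\rfloor$. To every other maximal run $\{i,\dots,i+q-1\}$ of $B$, attach the window $[i-1,i+q]$. Two windows share at most an endpoint. Condition on all the $T_i$ whose index is not interior to a window. The points inside different windows are then independent, and those inside the window $[u,v]$ are uniform order statistics on an interval of length $D=T_v-T_u$.

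A window of the first kind contributes a factor at most $C\sqrt h\,\delta/D$ in absolute value, by an integration by parts and \eqref{beta} for $\beta_{h,h}$. A window of the second kind contributes $((r(T_v)-r(T_u))/D)^q$, which is at most $(2\delta/D)^q$ in absolute value.

The lengths $D$ are coordinates of a Dirichlet vector of total parameter $N+1$, with respective parameters $2h$ and $q+1$. By the formula for Dirichlet moments, the expected product of the negative powers of $D$ above equals
\[
\frac{N!}{(N-b)!}\prod_{\text{first kind}}\frac1{2h-1}\prod_{\text{second kind}}\frac1{q!}.
\]
Since $\lambda_j\le3$ for the indices of the second kind, \eqref{cB} follows.

\underline{Step 2: summation.} The last product in \eqref{cB} is a sum of $2^b$ monomials in $\ell_0^{-1},\dots,\ell_b^{-1}$. In each monomial, the $b+1$ exponents lie in $\{0,1,2\}$ and add up to $b$. If $p$ of them equal $2$, then $p+1$ equal $0$ and $b-2p$ equal $1$. One gap with exponent $0$ is determined by the others, so the sum of the monomial over $B$ is at most
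\[
N^p(\pi^2/6)^p(1+\log N)^{b-2p}\le(C\sqrt N)^b .
\]
Thus $\sum_{|B|=b}c_B^2\le(C\eps^2\sqrt N)^b$. For $b=1$, \eqref{cB} gives the better bound $C\eps^2\log N$. Summing over $b=1$ and $b\ge3$ proves the bound on $R$. Two applications of Burkholder's inequality give $\|S\|_4\le C\|S\|_2$.

Fix $\theta\in(0,1/2)$ and an integer $\ell_*$. By \eqref{cB}, the pairs $\{i,i+\ell\}$ with $\ell>\ell_*$ or $i\notin[\theta N,(1-\theta)N]$ contribute at most
\begin{equation}\label{rest}
C\eps^4\big(N/\ell_*+\theta N+\log^2N\big)
\end{equation}
to $\|S\|_2^2$.

\underline{Step 3: the remaining pairs.} Let $T'_1<\dots<T'_{N-2}$ be the order statistics of $N-2$ uniform variables, with $T_0'=0$ and $T'_{N-1}=1$. Set $d_p=r(T'_p)-r(T'_{p-1})$. Integrating out the two variables that carry $r'$ gives the exact formulas
\begin{equation}\label{exact}
\begin{aligned}
c_{i,i+1}&=\tfrac12N(N-1)\,\E\, d_i^2,\\
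c_{i,i+\ell}&=N(N-1)\,\E[d_id_{i+\ell-1}]\qquad(\ell\ge2).
\end{aligned}
\end{equation}

All estimates below are uniform in $i\in[\theta N,(1-\theta)N]$ and in $r$. Let $f$ be the density of $Z=NT'_{i-1}$; by \eqref{beta}, $\int|f'|\to0$. Given $T'_{i-1}$, the next points are the smallest of $N-1-i$ uniform variables on $(T'_{i-1},1)$, and $(N-1-i)/(N-Z)\to1$ in probability. By Scheff\'e's lemma, $(NT'_{i-1+u})_{0\le u\le\ell_*}$ is within $o(1)$ in total variation of $(Z+\Gamma_u)_{0\le u\le\ell_*}$. Here $\Gamma_0=0$, and $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit Poisson process independent of $Z$.

Let $\varphi(s)=\sqrt{f(s)}\,r(s/N)$ on $[0,N]$, and $\varphi=0$ elsewhere. Since a geometric mean lies between its two arguments,
\[
\int\Big|f(s)-\sqrt{f(s+\Gamma_u)f(s+\Gamma_v)}\Big|\,\dd s\le(\Gamma_u+\Gamma_v)\int|f'| .
\]
Together with Plancherel's formula, this gives, for $0\le u,v\le\ell_*$,
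\begin{align*}
\E\big[r(T'_{i-1+u})r(T'_{i-1+v})\big]&=\E\int\varphi(s+\Gamma_u)\varphi(s+\Gamma_v)\,\dd s+o(\delta^2)\\
&=\int\operatorname{Re}z^{|u-v|}\,\mu(\dd\omega)+o(\delta^2).
\end{align*}
In this formula $z=(1-\mathrm i\omega)^{-1}$, and $\mu=|\hat\varphi(\omega)|^2\dd\omega/2\pi$ is a nonnegative measure of mass $\int\varphi^2\le\delta^2$.

We have $1-\operatorname{Re}z=\omega^2\operatorname{Re}z$ and $-(1-z)^2=\omega^2z^2$. Hence \eqref{exact} becomes
\[
c_{i,i+\ell}=N^2\int\omega^2\operatorname{Re}z^\ell\,\mu(\dd\omega)+o(\eps^2),\qquad1\le\ell\le\ell_* .
\]
Since $(\operatorname{Re}z^\ell)^2=\frac12(|z|^{2\ell}+\operatorname{Re}z^{2\ell})$, summing two geometric series gives, for $\omega\ne0$,
\[
\sum_{\ell\ge1}(\omega^2\operatorname{Re}z^\ell)^2=\frac{\omega^4}2\Big(\frac1{\omega^2}-\frac1{\omega^2+4}\Big)=\frac{2\omega^2}{\omega^2+4}\le2 .
\]
By Minkowski's inequality, $\sum_{\ell\le\ell_*}c_{i,i+\ell}^2\le(2+o(1))\eps^4$. Sum over $i$ and add \eqref{rest}. As $\theta$ and $\ell_*$ are arbitrary, the bound on $\|S\|_2$ follows.

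\underline{Step 4: proof of \eqref{lags}.} Let $p\ne q$ belong to $\{1,\dots,N-2\}$. Conditioning on all points except $T'_q$ gives
\[
\big|\E[r(T'_p)r(T'_q)]\big|\le\delta\|r\|_\square\,\E\frac1{T'_{q+1}-T'_{q-1}}\le N\delta\|r\|_\square .
\]
By \eqref{exact}, $c_{i,i+1}-c_{i,i+2}$ therefore equals
\[
N(N-1)\Big(\tfrac32\E\, r(T'_i)^2+\tfrac12\E\, r(T'_{i-1})^2+O(N\delta\|r\|_\square)\Big).
\]
We conclude with the identity $\sum_{p=1}^{N-2}\E\, r(T'_p)^2=(N-2)\int_0^1r^2$.
\end{proof}

\section{Proofs}\label{sec:proofs}

We return to the proportional tail model and put $T=\bar F(Y)$. This variable is uniform, and ranking by decreasing $Y$ is almost surely the same as ranking by increasing $T$. Let $G(x,\cdot)$ be the law of $T$ given $X=x$, divided by $\sigma(x)$, and let $g_t(x)=G(x,(0,t])-t$. If $t=\bar F(y)$, then $g_t(x)=\bar F_x(y)/\sigma(x)-\bar F(y)$ almost everywhere. With $a(t)=tA(1/t)$, conditions \eqref{sup} and \eqref{l2} read respectively
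\begin{equation}\label{ga}
\|g_t\|_\infty=O(a(t)),\qquad\|g_t\|_2\le(1+o(1))a(t),\qquad t\to0 .
\end{equation}
Set $\eps_n=kA(n/k)$. The uniform convergence theorem for regularly varying functions \cite[Theorem 1.5.2]{BGT} gives
\begin{equation}\label{uct}
n\,a(sk/n)=\eps_n\big(s^{1-\rho}+o(1)\big)\quad\text{uniformly in }s\in(0,3].
\end{equation}

All the proofs cut the range of $T$ into cells. Given that $T$ falls in the cell $(t_0,t_0+h]$, the couple $(X,(T-t_0)/h)$ is of the form studied in Section~\ref{sec:lik}, with $u\mapsto g_{t_0+hu}/h$ in place of $g$. Given the numbers $n_1,n_2,\dots$ of observations in the cells, the words of the different cells are independent. Their concatenation is $X_{[1]},X_{[2]},\dots$

\subsection{Proof of Theorem \ref{thm:coupling}}

Let $p=k/n$. Choose integers $J$ such that $J/k\to\infty$ and $\sqrt k\,JA(n/k)\to0$, and cut $(0,p]$ into $J$ equal cells. By \eqref{ga} and \eqref{uct}, each cell satisfies \eqref{setting} with $\delta=O(JA(n/k))$.

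Consider also a sample $(X_i^*,T_i^*)_{i\le n}$ with law $Q\otimes\mathrm{Unif}(0,1)$. Its cell counts have the same law as those of the true sample, so we may take them equal. Since $\E n_j=k/J\le1$ for large $n$, we have $\E n_j^3\le5k/J$. By Proposition~\ref{prop:chi}, the expected conditional divergence between the two families of words is at most
\[
4\delta^2\sum_{j=1}^J\E n_j^3\le20k\delta^2\to0 .
\]
By Pinsker's inequality, a maximal coupling given the counts makes all the words agree with probability tending to one. Complete each sample using its conditional law given its counts and words. Keep the $N_n$ starred observations with $T_i^*\le p$, and set $Y_i^*=y_n(p/T_i^*)^\gamma$. These have the required law.

It remains to compare the responses. The $i$-th smallest values $T_{(i)}$ and $T^*_{(i)}$ lie in the same cell, so they differ by at most $p/J$. Moreover $\max_i i/(nT_{(i)})=O_{\mathbb P}(1)$, because this maximum exceeds $\lambda\ge1$ with probability $1/\lambda$ (Daniels' identity, see \cite{SW}). Hence
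\[
\max_{i\le N_n}\,i\,\big|T^*_{(i)}/T_{(i)}-1\big|=O_{\mathbb P}(k/J)=o_{\mathbb P}(1).
\]
Finally, \eqref{marg} gives $Y_{(i)}=y_n(p/T_{(i)})^\gamma(1+O(A(n/k)))$ uniformly in $i\le N_n$, and $N_nA(n/k)\to0$ in probability. \qed

\subsection{Proof of the upper bounds in Theorems \ref{thm:general} and \ref{thm:binary}}\label{sec:upper}

We may assume $c<\infty$. Let $m=k^{3/4}$ and $J=\lceil k/m\rceil+1$. We use the cells $((j-1)m/n,jm/n]$, $1\le j\le J$, and write $s_j=jm/k$. Call a vector of counts \emph{good} if $\max_j|n_j-m|\le m^{4/5}$ and $\sum_jn_j\ge k$. By Chebyshev's inequality, the counts are good with probability tending to one. We fix an arbitrary sequence of good vectors and argue conditionally. Since the sequence is arbitrary, the conclusions hold uniformly over good vectors, and hence unconditionally.

By \eqref{ga} and \eqref{uct}, there are $\eta_n\to0$ and $M<\infty$ such that cell $j$ satisfies \eqref{setting} with
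\[
\delta_j=\frac{\eps_n}m\big(s_j^{1-\rho}+\eta_n\big),
\]
and its function $g$ is bounded by $M\delta_j$. The concatenated word has density $\Lambda=\prod_j(1+S_j+R_j)$ with respect to a power of $Q$, and the factors are independent under that product law.

For Theorem~\ref{thm:general}, we have $k\eps_n^2\to c^2$ and $n_j^3\delta_j^2=O(m/k)$. Proposition~\ref{prop:general} gives $\sum_j(\|S_j\|_4^4+\|R_j\|_2^2)=O(k^{-1/4})$ and
\[
\limsup\sum_j\|S_j\|_2^2\le\lim\,m\eps_n^2\sum_js_j^{2-2\rho}=\frac{c^2}{3-2\rho}.
\]

For Theorem~\ref{thm:binary}, we have $k\eps_n^4\to c^4$ and $n_j^5\delta_j^4=O(m/k)$. Proposition~\ref{prop:binary} gives $\sum_j(\|S_j\|_4^4+\|R_j\|_2^2)=O(k^{-1/8})$ and
\begin{equation}\label{binvar}
\limsup\sum_j\|S_j\|_2^2\le\lim\,2m\eps_n^4\sum_js_j^{4-4\rho}=\frac{2c^4}{5-4\rho}.
\end{equation}

The conditional distance between the first $k$ letters and $Q^{\otimes k}$ is at most $\frac12\|\Lambda-1\|_1$. Apply Lemma~\ref{lem:product} along subsequences on which $\sum_j\|S_j\|_2^2$ converges. As $\Psi$ is increasing, Point 1 of both theorems follows. \qed

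\medskip
We record two observations for the proofs of Point 2.

First, suppose that there are $\tau\in(0,\infty)$ and a function $W$ of the first $k$ letters, not depending on the counts, such that along every sequence of good vectors
\begin{equation}\label{crit}
\Big\|\sum_jS_j-W\Big\|_2\to0,\qquad\|W\|_2\to\tau .
\end{equation}
Then $\Delta_n\to\Psi(\tau)$. Indeed, Lemma~\ref{lem:product} gives the upper bound and shows that the event $\{W>\tau^2/2\}$ attains it.

Second, it suffices to treat $0<c<\infty$. The case $c=0$ follows from Point 1. Suppose that $c=\infty$, and let $b$ be the relevant exponent, $3/2$ or $5/4$. Given $c'\in(0,\infty)$, let $k'$ be the smallest integer with $k'^bA(n/k')\ge c'$. Then $k'\le k$ eventually, $k'\to\infty$, and $k'^bA(n/k')\to c'$ by regular variation. The distance $\Delta_n$ is nondecreasing in $k$, so we may apply the result to $k'$ and let $c'\to\infty$.

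\subsection{Proof of Point 2 in Theorem \ref{thm:general}}

\underline{Step 1: a uniform covariate.} By the smooth variation theorem \cite[Theorem 1.8.2]{BGT}, there is a positive $C^2$ function $w$ on $(0,1]$ such that $w\sim\sqrt{12}\,a$, $w'=O(w/t)$ and $w''=O(w/t^2)$ at $0$. Let $\phi(t)=-\int_t^1\dd s/w(s)$. Take $T$ uniform and $V=\{\phi(T)\}$, where braces denote the fractional part. The law of $(V,T)$ is $\dd v\,G^V(v,\dd t)$, where $G^V(v,\cdot)$ puts mass $w(t)$ at each $t$ such that $\{\phi(t)\}=v$.

Let $\zeta(u)=\frac12-\{u\}$. Then $G^V(v,\dd t)-\dd t=w(t)\,\dd_t\zeta(\phi(t)-v)$, so that
\[
g^V_t(v)=w(t)\zeta(\phi(t)-v)-\int_0^tw'(s)\zeta(\phi(s)-v)\,\dd s .
\]
If $\zeta_1$ is a periodic primitive of $\zeta$, the last integral equals $\int_0^tw'w\,\dd_s\zeta_1(\phi(s)-v)$. Integrating by parts and using Karamata's theorem, we bound it by a constant times
\[
\frac{w(t)^2}t+\int_0^t\frac{w(s)^2}{s^2}\,\dd s=O\big(tA(1/t)^2\big)=o(a(t)).
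\]
Thus, uniformly in $v$,
\begin{equation}\label{saw}
g_t^V(v)=a(t)\big(\sqrt{12}\,\zeta(\phi(t)-v)+o(1)\big).
\end{equation}
Since $\int_0^1\zeta^2=1/12$, both parts of \eqref{ga} hold.

\underline{Step 2: an arbitrary $Q$.} Using a Borel isomorphism, we may assume $d=1$. Let $\xi$ be the quantile function of $Q$, and set $X=\xi(V)$ and $Y=F^\leftarrow(1-T)$. Let $U,U'$ be independent uniform variables, and let $\pi_x$ be the law of $U$ given $\xi(U)=x$. The law of $(X,T)$ is $Q(\dd x)G(x,\dd t)$ with $G(x,\cdot)=\int G^V(v,\cdot)\pi_x(\dd v)$. The bounds \eqref{ga} survive this averaging. Hence \eqref{sup} and \eqref{l2} hold with $\sigma(x)=1/G(x,(0,1])$.

Consider cell $j$, first for the covariate $V$. In \eqref{tilde}, the measure $G^V(v',\cdot)$ is carried by points at which $\{\phi(t)\}=v'$. By \eqref{saw}, \eqref{uct} and \eqref{mass},
\[
\tilde\Theta_i^V(v,v')=\eps_n\big(\sqrt{12}\,s_j^{1-\rho}\zeta(v'-v)+o(1)\big),
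\]
uniformly in $i$, $j$ and $v\neq v'$. Centering in $v'$ does not change the main term. Since $\Theta_i$ is bilinear in $g$, the kernels for the covariate $X$ satisfy, uniformly and almost everywhere,
\begin{equation}\label{theta}
\Theta_i=\eps_n\big(s_j^{1-\rho}\vartheta+o(1)\big),\qquad
\vartheta(x,x')=\sqrt{12}\iint\zeta(v'-v)\,\pi_x(\dd v)\pi_{x'}(\dd v').
\end{equation}

Let us compute $\|\vartheta\|_2$. Write $p_l=\sum_xQ(\{x\})^l$, $\bar U=\E[U\mid\xi(U)]$, and define $\bar U'$ likewise. For distinct $u,u'\in(0,1)$ we have $\zeta(u'-u)=\frac12\operatorname{sgn}(u'-u)-(u'-u)$. The level sets of $\xi$ are intervals, so
\[
\vartheta(\xi(U),\xi(U'))=\sqrt{12}\,\Big(\tfrac12\operatorname{sgn}(\bar U'-\bar U)-(\bar U'-\bar U)\Big).
\]
An atom of mass $q$ lowers $\E|U'-U|$ by $q^3/3$ and the variance of $U$ by $q^3/12$. Therefore $\E|\bar U'-\bar U|=(1-p_3)/3$ and $\E(\bar U'-\bar U)^2=(1-p_3)/6$, which gives
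\[
\|\vartheta\|_2^2=3(1-p_2)-2(1-p_3)=1-3p_2+2p_3=\kappa^2 .
\]

\underline{Step 3: the test statistic.} Set
\[
W=\eps_n\sum_{i<k}(i/k)^{1-\rho}\,\vartheta(x_i,x_{i+1}).
\]
All the kernels involved are centered in each variable, so terms with different indices are orthogonal. In particular $\|W\|_2^2\to\kappa^2c^2/(3-2\rho)$.

For good counts, a letter of cell $j$ has a rank $i$ with $i/k=s_j+o(1)$, uniformly. By \eqref{theta}, corresponding terms of $W$ and $\sum_jS_j$ differ by $o(\eps_n)$. The terms present in only one of the two sums are $o(k)$ in number, and each is $O(\eps_n)$. Hence $\|\sum_jS_j-W\|_2^2=o(k\eps_n^2)\to0$, and \eqref{crit} holds. \qed

\subsection{Proof of Point 2 in Theorem \ref{thm:binary}}

\underline{Step 1: the model.} Let $w(t)=tA(1/t)^{9/10}$. Starting from a small $t_0>0$, define $t_{l+1}=t_l-w(t_l)$. Then $t_l\downarrow0$ and $t_{l+1}/t_l\to1$. On the period $[t_{l+1},t_l]$, with midpoint $\bar t_l$, set
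\[
r(t)=\operatorname{sgn}(t-\bar t_l)\,\min\Big(a(t_l),\ \frac{\operatorname{dist}(t,\{t_{l+1},\bar t_l,t_l\})}{\|e\|_\infty}\Big).
\]
Set $r(0)=0$ and $r=0$ on $[t_0,1]$. Let $X$ have law $Q$, let $T$ have density $1+e(x)r'(t)$ given $X=x$, and put $Y=F^\leftarrow(1-T)$. Then $T$ is uniform, $\sigma\equiv1$ and $g_t=r(t)e$. Since $|r(t)|\le(1+o(1))a(t)$, conditions \eqref{sup} and \eqref{l2} hold.

The integral of $r$ over each period vanishes. Moreover $|r|=a(t_l)$ on the whole period, except for a proportion $O(a(t_l)/w(t_l))=o(1)$. When $k^{5/4}A(n/k)\to c\in(0,\infty)$, the periods that meet our cells have length $O(k^{-1/8}/n)$. By \eqref{uct}, the rescaled function $r_j(u)=(n/m)\,r((j-1+u)m/n)$ of cell $j$ thus satisfies, uniformly in $j$,
\[
\int_0^1r_j^2=\frac{\eps_n^2}{m^2}\big(s_j^{2-2\rho}+o(1)\big),\qquad\|r_j\|_\square=o\Big(\frac{\eps_n}{m^2}\Big).
\]
By \eqref{lags}, the coefficients of cell $j$ satisfy
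\begin{equation}\label{corr}
\sum_{i=2}^{n_j-3}(c_{i,i+1}-c_{i,i+2})=2m\eps_n^2\big(s_j^{2-2\rho}+o(1)\big).
\end{equation}

\underline{Step 2: the test statistic.} Let $\tau^2=2c^4/(5-4\rho)$, and write $x_i^j$ for the $i$-th letter of cell $j$. Set
\begin{align*}
W&=\eps_n^2\sum_{i\le k-2}(i/k)^{2-2\rho}\,e(x_i)\big(e(x_{i+1})-e(x_{i+2})\big),\\
W'&=\eps_n^2\sum_js_j^{2-2\rho}\sum_{i=2}^{n_j-3}e(x^j_i)\big(e(x^j_{i+1})-e(x^j_{i+2})\big).
\end{align*}
The products $e(x_i)e(x_{i'})$, $i<i'$, are orthonormal. As in the previous proof, $\|W\|_2\to\tau$ and $\|W-W'\|_2^2=o(k\eps_n^4)\to0$. By \eqref{corr}, the inner product of $\sum_jS_j$ and $W'$ tends to $\tau^2$. Together with \eqref{binvar}, this yields
\[
\limsup\Big\|\sum_jS_j-W'\Big\|_2^2\le\tau^2-2\tau^2+\tau^2=0 .
\]
Hence \eqref{crit} holds, and $\Delta_n\to\Psi(\tau)$. \qed

\section{Appendix}

The following lemma is a form of Le Cam's classical expansion of a product of likelihood ratios.

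\begin{lemma}\label{lem:product}
For each $n$, let $(S_j,R_j)_j$ be finitely many independent pairs of centered random variables such that $1+S_j+R_j\ge0$. Let $\Lambda=\prod_j(1+S_j+R_j)$. Assume that
\[
\sum_j\E S_j^2\to\tau^2<\infty,\qquad\sum_j(\E S_j^4+\E R_j^2)\to0 .
\]
Then $\frac12\E|\Lambda-1|\to\Psi(\tau)$. If moreover $\tau>0$ and $W=\sum_jS_j+o_{\mathbb P}(1)$, then $\E[(\Lambda-1)\mathbf 1_{\{W>\tau^2/2\}}]\to\Psi(\tau)$.
\end{lemma}

\begin{proof}
By Lyapunov's theorem, $\sum_jS_j$ converges in law to $Z\sim\mathcal N(0,\tau^2)$. The moment assumptions also give, in probability,
\[
\sum_jR_j\to0,\qquad\max_j|S_j+R_j|\to0,\qquad\sum_j(S_j+R_j)^2\to\tau^2 .
\]
Expanding the logarithm, we get $\log\Lambda=\sum_jS_j-\tau^2/2+o_{\mathbb P}(1)$. The variables $\Lambda$ and their limit $\Lambda_\infty=\exp(Z-\tau^2/2)$ are nonnegative with mean one, so the sequence is uniformly integrable. Both claims now follow from
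\[
\tfrac12\E|\Lambda_\infty-1|=\E\big[(\Lambda_\infty-1)\mathbf 1_{\{Z>\tau^2/2\}}\big]=\Phi(\tau/2)-\Phi(-\tau/2).\qedhere
\]
\end{proof}

\end{document}
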